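# Nonparametric Identification of Demand with a Single Instrument

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nonparametric analyses of demand for $J$ differentiated products ask for at least $J$ price instruments. I show that one scalar instrument is enough, for any $J$, when demand satisfies Slutsky symmetry. With endogenous covariates serving as proxies for a market's unobserved type, a single cost shock identifies each market's full matrix of price elasticities and its price counterfactuals, including those for price changes that the shock never induces. The elasticities have a closed form. The order condition is replaced by a verifiable curvature condition, which holds under an ad valorem tax in mixed logit Bertrand oligopoly for every ownership structure and every mixing distribution in a broad class. A rank condition on the observed density can replace the proxies, and for generic pass-through the instrument can be binary. Without symmetry, fewer than $J$ additive cost shocks do not suffice, however good the proxies are.

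## 1. Introduction

A demand system for $J$ products has $J$ endogenous prices, and the classical order condition calls for as many instruments. The nonparametric theory for market-level data began by asking for more: Berry and Haile (2014) use $J$ cost shifters and $J$ exogenous product characteristics. Borusyak, Chen, Hull, and Lei (2026), henceforth BCHL, show that price counterfactuals do not require the characteristics to be exogenous, because they can act as proxies for unobserved demand. That leaves $J$ price instruments. The same requirement appears with consumer-level data (Berry and Haile, 2024), and even when only average elasticities are sought (Fuertes-Pina, 2026).

Natural experiments seldom supply so many. A tax rate, an exchange rate or a commodity price is one number per market. It moves the price vector along a curve and seems to say nothing about the other $J-1$ directions. Must substitution patterns estimated from such variation come from functional form?

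This paper shows that they need not. I study the nonseparable demand model of BCHL and impose that the matrix of price effects is symmetric. Symmetry holds in every random utility model in which price enters utility linearly, whatever the distribution of tastes and price coefficients. Theorem 1 shows that one scalar instrument, varying over an arbitrarily short interval, then identifies market-specific price counterfactuals for any number of products. No model of conduct is needed.

The argument has two steps. The first extends the proxy idea of BCHL to the supply side. Covariates that predict both demand and costs, such as last period's prices and quantities, reveal how each individual market responds to the instrument. This gives one curve on each $J$-dimensional demand surface.

The second step is new. Symmetry implies a reciprocity identity between any two neighboring curves on the same surface. Each value of the instrument therefore supplies one linear equation for the tangent plane of the surface, and $J$ independent equations determine that plane. Many values of one instrument take the place of many instruments.

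The equations have full rank under a condition that I call *curvature*. It can be checked from the distribution of the data, and Theorem 2 proves it for mixed logit demand with Bertrand pricing. It always holds there under an ad valorem tax, it holds under a unit tax whenever the price coefficient is random, and it can hold when the shock affects the cost of a single product. Theorem 3 dispenses with the proxies, and Theorem 4 allows a binary instrument. Proposition 1 shows that neither symmetry nor curvature can simply be dropped. My assumptions do not nest those of BCHL, who need neither symmetry nor proxies for costs.

The paper relates to two literatures. The first is the work on demand identification cited above. From it I take the recentered instruments of Borusyak and Hull (2023) and Borusyak, Caceres Bravo, and Hull (2025), and BCHL's observation that inverse demand need only be identified up to a transformation. Lemma 1 adapts BCHL's argument for exogenous prices. Theorem 3 uses derivatives of the observed density in the manner of Matzkin (2008), Blundell, Kristensen, and Matzkin (2017), and Berry and Haile (2018). Allen and Rehbeck (2019) also use symmetry for identification, with exogenous shifters for each good.

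The second literature seeks identification with few instruments. Zoutman, Gavrilova, and Hopland (2018) and Dearing (2022) recover both supply and demand from one tax rate, and the latter also considers models with more goods than taxes. Caetano and Escanciano (2021) identify several marginal effects from one instrument whose first stage varies with covariates. Proposition 1 shows that interactions with covariates cannot do that job here. Torgovitsky (2015), D'Haultfœuille and Février (2015), and Gunsilius (2023) identify triangular models with a binary instrument by iterating the map from untreated to treated values of the regressor. Theorem 4 borrows that iteration but needs neither triangularity nor fixed points. To my knowledge, no earlier result identifies a nonseparable demand system with oligopoly pricing from a number of instruments that does not grow with $J$.

Section 2 proves the main result. Section 3 examines its conditions, and Section 4 draws implications for applied work. Section 5 concludes, and Appendix A contains the remaining proofs.

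## 2. Theory

### 2.1. Setup

A market has $J\ge2$ products, with quantities and prices $S,P\in\mathbb R^J$ given by

$$S=\sigma(\delta,P),\qquad P=f(Z,\delta,\omega).\tag{1}$$

The researcher observes $Y=(S,P)$, a scalar instrument $Z$, and covariates $X$. The functions $\sigma$ and $f$ are unknown. As in BCHL, the unobserved index $\delta\in\mathbb R^J$ may be any function of $X$ and of demand shocks of any dimension. Characteristics that enter demand outside the index are conditioned on and omitted from the notation.

The vector $\omega\in\mathbb R^m$ collects the other determinants of prices, and I call $U=(\delta,\omega)$ the market's *type*. The covariates matter only through the type, with which they may be arbitrarily dependent. For example, with a tax and constant marginal costs one can take $\omega$ to be the vector of pre-tax costs. This leaves the effect of $X$ on costs unrestricted.

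I maintain the following regularity conditions. The type takes values in $\mathcal U=\mathcal D\times\mathcal W$, where $\mathcal D$ is open and $\mathcal W$ is open and connected. The instrument takes values in an open interval $\mathcal Z$, unless stated otherwise. Every nonempty open subset of $\mathcal U$ or $\mathcal Z$ has positive probability. The function $f$ is smooth, and $\sigma$ is smooth on an open set $\mathcal O$ containing every $(\delta,f(z,\delta,\omega))$.

Write $Y_z(u)=(S_z(u),P_z(u))$ for the outcome of type $u$ at instrument value $z$. A dot denotes $\partial/\partial z$. Subscripts $\delta,\omega,s,p$ on functions denote Jacobians.

**Assumption 1 (Symmetric demand).** For each $p$, the map $\sigma(\cdot,p)$ is injective. Everywhere on $\mathcal O$, $\sigma_\delta$ is nonsingular and $\sigma_p$ is symmetric.

Symmetry holds whenever $\sigma=-\nabla_p\mathrm{CS}$ for a consumer surplus function $\mathrm{CS}(\delta,p)$. This covers discrete choice with utilities $v_{ij}(\delta)-\alpha_ip_j$ (McFadden, 1981) and quasilinear demand with complements. It also covers homothetic demand, if $S$ denotes budget shares and $P$ log prices. It generally fails when price enters utility nonlinearly, as in Berry, Levinsohn, and Pakes (1995).

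**Assumption 2 (Exogenous instrument).** $Z\perp U\mid X$, and the law of $(X,Z)$ has the same null sets as the product of its marginals.

**Assumption 3 (Proxies).** If $\varphi$ is bounded and $\mathbb E[\varphi(U)\mid X]=0$, then $\varphi(U)=0$ almost surely.

Assumption 3 asks $X$ to predict the type. It does not ask $X$ to be exogenous. Endogenous characteristics and endogenous cost covariates can both serve, and so can earlier outcomes. For instance, suppose $(\delta,\log\omega)$ follows a nondegenerate Gaussian first-order autoregression with a nonsingular coefficient matrix. If last period's $(S,P)$ is a one-to-one function of last period's type, it satisfies Assumption 3 by completeness of the Gaussian location family.

The targets are the *price counterfactuals* $\sigma(\delta,p')$ of a market observed at $(S,P)$, for every $p'$ in

$$\mathcal P_\delta=\{f(z,\delta,\omega'):z\in\mathcal Z,\ \omega'\in\mathcal W\}.$$

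This set contains all prices that occur in markets with the same demand. It is open in $\mathbb R^J$ when $f_\omega$ has rank $J$, and the targets then include all $J^2$ elasticities. The instrument moves a given market along only one curve in this set.

### 2.2. Identification strategy

A *candidate* inverse demand is a $C^1$ map $h(s,p)\in\mathbb R^J$ that is injective in $s$ and has nonsingular $h_s$. Candidates are defined on an open set containing all outcomes $Y_z(u)$. A candidate predicts counterfactuals by solving $h(s',p')=h(S,P)$ for $s'$, so its implied matrix of price effects is

$$G_h=-h_s^{-1}h_p.$$

Call $h$ *symmetric* if $G_h$ is symmetric everywhere. Applying $\arctan$ to each coordinate makes a candidate bounded without changing its predictions. Define

$$\Theta=\big\{h\text{ a bounded symmetric candidate}:\ \mathbb E[h(Y)\mid X,Z]=\mathbb E[h(Y)\mid X]\big\}.$$

The moment restriction is that of BCHL. It says that $h(Y)$ is uncorrelated with every recentered instrument $r(X,Z)-\mathbb E[r(X,Z)\mid X]$.

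Any symmetric demand system that fits the data with an index independent of $Z$ given $X$ yields a member of $\Theta$, whatever its supply side. In particular, the true system does. Price counterfactuals are therefore identified if every member of $\Theta$ predicts them correctly.

**Lemma 1.** *Let Assumptions 2 and 3 hold.*

*(i) If $h\in\Theta$, then $h(Y_z(u))$ does not depend on $z$.*

*(ii) Suppose $u\mapsto Y_{z_0}(u)$ is a diffeomorphism onto an open set for some $z_0$. Then the response maps $\Phi_z=Y_z\circ Y_{z_0}^{-1}$ are identified.*

The proof is in Appendix A.1. The value $\Phi_z(y)$ is the outcome at $z$ of the market whose outcome at $z_0$ is $y$. It remains to pass from these one-dimensional responses to the whole demand system.

### 2.3. An instructive case: two goods, one instrumented price

Let $J=2$, and suppose $Z$ moves $P_1$ but has no effect on $P_2$. Write $G_{jk}(s,p)$ for $\partial\sigma_j/\partial p_k$ in the market observed at $(s,p)$. The response maps reveal $G_{11}$ and $G_{21}$, and symmetry gives $G_{12}=G_{21}$. In a linear model the argument would stop here, with $G_{22}$ unknown.

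But the two mixed price derivatives of $\sigma_1$ must agree. By the chain rule, this means

$$\frac{\partial G_{11}}{\partial p_2}+\frac{\partial G_{11}}{\partial s_1}G_{12}+\frac{\partial G_{11}}{\partial s_2}G_{22}
=\frac{\partial G_{12}}{\partial p_1}+\frac{\partial G_{12}}{\partial s_1}G_{11}+\frac{\partial G_{12}}{\partial s_2}G_{21}.$$

Everything in this equation is identified except $G_{22}$. Wherever $\partial G_{11}/\partial s_2\ne0$, it delivers the own-price effect of good 2, although that price is endogenous and the instrument never moves it.

### 2.4. Curvature and identification with any number of goods

The general counterpart of the condition $\partial G_{11}/\partial s_2\ne0$ concerns the vectors

$$b_z(u)=\sigma_\delta(\delta,P_z(u))^\top\dot P_z(u)\in\mathbb R^J.\tag{2}$$

**Assumption 4 (Curvature).** For every $u$ in a dense subset of $\mathcal U$, the vectors $\{b_z(u):z\in\mathcal Z\}$ span $\mathbb R^J$.

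To interpret this, note that $b_z=-\partial_z[\nabla_\delta\mathrm{CS}(\delta,P_z)]$. As the instrument varies, consumers' marginal valuations of the $J$ components of $\delta$ trace a path, and that path must not lie in a hyperplane. If demand depends only on $\delta-\alpha p$ for a constant $\alpha$, this is the path of market shares up to scale. In geometric terms, symmetric demand surfaces form a Lagrangian foliation, and $\nabla_\delta\mathrm{CS}$ gives the affine coordinates on its leaves introduced by Weinstein (1971).

**Theorem 1.** *Under Assumptions 1–4, every $h\in\Theta$ satisfies $h(Y_z(u))=T(\delta)$ for some function $T$. Hence one scalar instrument identifies all price counterfactuals, for any $J$.*

The proof rests on the following identity. Its left side involves only market responses, so it is the same for every candidate.

**Lemma 2 (Reciprocity).** *Let $h$ be a symmetric candidate with $h(Y_z(u))=H(u)$ for all $z$ and $u$. Then*

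$$\dot P_z^\top D_uS_z-\dot S_z^\top D_uP_z=\dot P_z^\top\,h_s(Y_z)^{-1}\,DH.\tag{3}$$

*Proof.* Differentiating $h(Y_z(u))=H(u)$ in $z$ and in $u$ gives

$$\dot S_z=G_h\dot P_z,\qquad D_uS_z=h_s^{-1}DH+G_hD_uP_z.\tag{4}$$

The left side of (3) therefore equals the right side plus $\dot P_z^\top(G_h-G_h^\top)D_uP_z$, which is zero. ∎

*Proof of Theorem 1.* Fix $h\in\Theta$. By Lemma 1(i), $h(Y_z(u))=H(u)$ for a $C^1$ function $H$. Lemma 2 applies to $h$. It also applies to the true inverse demand, for which $h_s^{-1}=\sigma_\delta$ and $H(u)=\delta$. Equating the two right sides gives

$$\big[\,b_z^\top\quad 0\,\big]=\dot P_z^\top h_s(Y_z)^{-1}\,\big[\,H_\delta\quad H_\omega\,\big]\qquad\text{for all }z,u.$$

Take $u$ in the dense set of Assumption 4. Choose $z_1,\dots,z_J$ so that the matrix $B$ with rows $b_{z_i}(u)^\top$ is nonsingular. Since $DH(u)$ does not depend on $z$, stacking these $J$ equations gives

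$$B=\check BH_\delta(u),\qquad 0=\check BH_\omega(u)$$

for a $J\times J$ matrix $\check B$. The first equation makes $\check B$ nonsingular, and the second then gives $H_\omega(u)=0$.

By continuity $H_\omega=0$ on $\mathcal U$. Since $\mathcal W$ is connected, $H(u)=T(\delta)$. For $p'\in\mathcal P_\delta$ we thus have $h(\sigma(\delta,p'),p')=T(\delta)=h(S,P)$. Because $h$ is injective in $s$, its prediction is $\sigma(\delta,p')$. ∎

The same identity gives a formula for the price effects. In the setting of Lemma 1(ii), write $\Phi_z=(\Phi^S_z,\Phi^P_z)$ and define the identified row vector

$$R_z(y)=(\dot\Phi_z^P)^\top D_y\Phi_z^S-(\dot\Phi_z^S)^\top D_y\Phi_z^P\in\mathbb R^{1\times2J}.$$

Stack these rows for $z_1,\dots,z_J$ into $[\,R^s\ \ R^p\,]$, where the two square blocks correspond to the coordinates $s$ and $p$ of $y$.

**Corollary 1.** *Let Assumptions 1–3 and the condition of Lemma 1(ii) hold, and let $y=Y_{z_0}(u)$. Then $R^s(y)$ is nonsingular if and only if $b_{z_1}(u),\dots,b_{z_J}(u)$ are linearly independent. Assumption 4 is therefore verifiable. When $R^s(y)$ is nonsingular, the matrix of price effects at $y$ is*

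$$\sigma_p=-(R^s)^{-1}R^p.\tag{5}$$

*Proof.* For the true demand system the right side of (3) is $[\,b_z^\top\ \ 0\,]$. Changing variables from $u$ to $y$ gives $R_z=b_z^\top D\sigma^{-1}(y)=b_z^\top\sigma_\delta^{-1}[\,I\ \ {-\sigma_p}\,]$. Thus $R^s=B\sigma_\delta^{-1}$ and $R^p=-R^s\sigma_p$. ∎

**Remark (Income effects).** Suppose demand also depends on observed income $E$, and symmetry is imposed on the Slutsky matrix $\sigma_p+\sigma_ES^\top$. Then two instruments suffice. Let $(P,E)=f(Z_1,Z_2,U)$, and suppose the second instrument changes real income, so that $\partial_2E-S^\top\partial_2P\ne0$. Replace each partial derivative $\partial$, taken in $z_1$ or in a coordinate of $u$, by

$$\partial^c=\partial-\frac{\partial E-S^\top\partial P}{\partial_2E-S^\top\partial_2P}\,\partial_2.$$

Then $\partial^cE=S^\top\partial^cP$ and $\partial^cH=\partial H$. Hence (4) holds for these compensated derivatives, with the candidate's Slutsky matrix in place of $G_h$. Theorem 1 follows as before, with the compensated price response in (2).

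## 3. When is one instrument enough?

### 3.1. When does curvature hold?

Curvature fails for linear demand with constant pass-through, but such failures are fragile. For any demand system, $\partial_z^{n-1}b_z$ equals $\sigma_\delta^\top\partial_z^nf$ plus terms involving lower derivatives of $f$. An arbitrarily small change in the pricing rule therefore makes $b_z,\dots,\partial_z^{J-1}b_z$ independent at any given point.

Economic models, however, tie the pricing rule to demand, so the condition must be checked in equilibrium. Consider mixed logit demand,

$$\sigma_j(\delta,p)=\mathbb E\left[\frac{e^{a_j}}{1+\sum_ke^{a_k}}\right],\qquad a_j=\delta_j+\mu_j-\alpha p_j.\tag{6}$$

The joint distribution of $(\alpha,\mu)$ across consumers is arbitrary, except that $\alpha\in[\underline\alpha,\overline\alpha]\subset(0,\infty)$ and $\mathbb E[e^{\mu_j}]<\infty$ for all $j$.

**Theorem 2.** *Let demand be (6) and $\mathcal W\subset\mathbb R^J$. Fix any assignment of products to firms, and let $f$ be any smooth solution of the Bertrand first-order conditions with constant marginal costs $C$. Then Assumption 1 holds, and Assumption 4 holds in each of the following cases.*

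*(a) Ad valorem tax or common exchange rate: $C=e^Z\omega$.*

*(b) Unit tax or common input price: $C=\omega+\gamma Z$ with every $\gamma_j\ne0$, and $\alpha$ is not degenerate.*

*(c) Shock to one product: $C=\omega+(Z,0,\dots,0)^\top$, the seller of product 1 sells nothing else, $\alpha$ is constant, and the random variables $1,\mathbb E[e^{\mu_2}\mid\mu_1],\dots,\mathbb E[e^{\mu_J}\mid\mu_1]$ are linearly independent.*

Part (a) has no exceptional cases, and it includes plain logit. For jointly normal $\mu$, the last condition in (c) holds when the covariances of $\mu_1$ with $\mu_2,\dots,\mu_J$ are distinct and nonzero. A shock to one firm's cost then reveals the diversion ratio between any two of its rivals.

The researcher need not know that demand is mixed logit, that firms play Bertrand, or which costs the shock affects. Theorem 1 rules out every symmetric demand system with different counterfactuals, and it places no restriction on the supply side that accompanies it.

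### 3.2. When can the proxies be dropped?

Assumption 3 serves only to establish Lemma 1. A different route is open if pass-through is known to depend only on the current outcome.

**Assumption 5.** There is an open set $\mathcal Y$ containing all outcomes such that:

(i) $\dot Y_z(u)=V(Y_z(u))$ for some unknown $C^1$ map $V:\mathcal Y\to\mathbb R^{2J}$.

(ii) $Y$ has a positive conditional density $q(y\mid x,z)$ on $\mathcal Y$ that is $C^1$ in $(y,z)$. For each $y$ in a dense subset of $\mathcal Y$, no affine hyperplane contains $\nabla_y\log q(y\mid X,Z)$ almost surely.

Part (i) holds for each shock in Theorem 2 whenever the equilibrium map $(\delta,C)\mapsto Y$ is a diffeomorphism. Part (ii) is a condition on observables.

**Theorem 3.** *Let Assumptions 1, 2, 4 and 5 hold. Then every observationally equivalent structure on $\mathcal Y$ that satisfies Assumptions 1, 2 and 5(i) predicts the true price counterfactuals.*

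Assumption 5(ii) can hold with no covariates at all. Appendix A.3 shows that, under an ad valorem tax, any positive analytic density of types satisfies it after an arbitrarily small tilt, although Gaussian densities themselves do not. Prices, quantities and one tax rate then identify the entire demand system.

### 3.3. When does a binary instrument suffice?

Now let $\mathcal Z=\{0,1\}$, with both values having positive probability. Label the supply type by the untreated price, so that $P_0(u)=\omega\in\mathcal W\subset\mathbb R^J$. Let the treated price be $P_1(u)=\pi(u)$ for a smooth *pass-through map* $\pi:\mathcal U\to\mathcal W$.

Give the space of such maps the Whitney $C^\infty$ topology. A set is *residual* if it contains a countable intersection of open dense sets. In this topology residual sets are dense (Golubitsky and Guillemin, 1973, Chapter II).

**Theorem 4.** *Fix any demand system satisfying Assumption 1. For a residual set of pass-through maps, price counterfactuals are identified under every distribution of $(U,X,Z)$ that satisfies Assumptions 2 and 3.*

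The proof matches a treated market to an untreated market with the same outcome and then repeats the match. At most four such links are needed, and two suffice when $J\ge4$. Unlike Theorem 2, this is a genericity result and does not certify a particular parametric model.

### 3.4. What fails without symmetry or curvature?

Some exogenous variation is necessary: if $Z$ is constant, $\Theta$ contains the perfectly inelastic candidate $h(s,p)=\arctan s$. The next result shows why symmetry and curvature are needed as well.

**Proposition 1.** *Let Assumptions 1 and 2 hold, and let $\mathcal O$ be convex.*

*(a) Suppose $Z\in\mathbb R^d$ with $d<J$, and prices satisfy $\kappa(\delta,P)=\omega+\Gamma Z$ for a matrix $\Gamma$ and a smooth map $\kappa$ with bounded Jacobian and nonsingular $\kappa_p$. Then there is a candidate $h$, not required to be symmetric, with $h(Y)\perp Z\mid X$ and $G_h\ne\sigma_p$ in every market.*

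*(b) Suppose $\sigma=-\nabla_p\mathrm{CS}$, where $\mathrm{CS}$ is smooth with bounded Hessian. Suppose also that one vector $\nu\ne0$ is orthogonal to $b_z(u)$ for all $z$ and $u$. Then there is a symmetric candidate with the same two properties.*

In (a), $\kappa$ is marginal cost or its logarithm. The conclusion holds however rich $X$ is. Thus the number of additive cost shocks needed is at least $J$ without symmetry, and exactly one under the conditions of Theorem 1. Part (b) is a partial converse to Theorem 1. I do not claim that curvature is necessary when the hyperplane varies across markets.

## 4. Practical Implications

First, a shortage of cost shifters does not by itself mean that substitution patterns come from functional form. Most mixed logit specifications already impose symmetry. Under the conditions above, their price counterfactuals are nonparametrically identified from one tax or exchange rate.

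Second, variables that are invalid as instruments can be valuable as proxies. Earlier prices and shares are natural examples, and Borusyak, Caceres Bravo, and Hull (2025) already use them to strengthen recentered instruments. They should be interacted with nonlinear functions of the shock before recentering, because curvature is revealed by how responses change with the level of the shock.

Third, Corollary 1 supplies diagnostics. The matrix in (5) must be symmetric, and any stack of the rows $R_z(y)$ must have rank at most $J$. The smallest singular value of $R^s$ plays the role of first-stage strength. It may be small when $J$ is large or the shock has a narrow range, so additional instruments remain useful for precision.

## 5. Conclusion

The requirement of one instrument per price is a property of demand models that leave out Slutsky symmetry. With symmetry, the responses of individual markets to a single shock determine their responses to all price changes, under a curvature condition that standard oligopoly models satisfy. The results here concern identification only. Rates of estimation, and how they depend on curvature and on the number of products, remain open.

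## Appendix A. Detailed Proofs

### A.1. Market-level responses (Lemma 1)

The proof covers both interval and binary $\mathcal Z$. For bounded continuous $\varphi$, let

$$A_\varphi(x,z)=\mathbb E[\varphi(Y_z(U))\mid X=x].$$

By Assumption 2 this is a version of $\mathbb E[\varphi(Y)\mid X=x,Z=z]$. By bounded convergence it is continuous in $z$.

Suppose two functions of $(x,z)$ are continuous in $z$ and agree almost surely. By Assumption 2, Fubini's theorem and the full support of $Z$, they agree for all $z$ at almost every $x$. In particular, $A_\varphi(X,z)$ is identified for every $z$.

(i) For $h\in\Theta$, the preceding observation gives $A_h(X,z)=\mathbb E[h(Y)\mid X]$ for all $z$. Hence $\mathbb E[h(Y_z(U))-h(Y_{z'}(U))\mid X]=0$ for all $z,z'$. By Assumption 3, $h(Y_z(U))=h(Y_{z'}(U))$ almost surely. Continuity and the full support of $U$ extend this equality to all of $\mathcal U$.

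(ii) Let $\varphi$ be the coordinatewise arctangent. The map $\Phi=\Phi_z$ solves $A_{\varphi\circ\Phi}(X,z_0)=A_\varphi(X,z)$, an equation in identified objects. If $\Phi$ is any continuous solution, Assumption 3 gives $\varphi(\Phi(Y_{z_0}(U)))=\varphi(Y_z(U))$ almost surely. By continuity, $\Phi=\Phi_z$. ∎

### A.2. Curvature verification for mixed logit (Theorem 2)

Let $\ell$ be the vector of logit probabilities inside the expectation in (6). Then

$$\sigma_\delta=\mathbb E[\operatorname{diag}\ell-\ell\ell^\top],\qquad -\sigma_p=\mathbb E[\alpha(\operatorname{diag}\ell-\ell\ell^\top)].$$

Both matrices are symmetric and positive definite on all of $\mathbb R^{2J}$, which gives Assumption 1.

**Step 1: reduction to one point.** On the complex region where $|\operatorname{Im}\delta_j|+\overline\alpha|\operatorname{Im}p_j|<\pi/3$ for all $j$, we have $\operatorname{Re}e^{a_k}>0$. The denominator in (6) therefore has modulus at least one, and $|\ell_j|\le|e^{a_j}|$. On compact subsets this is bounded by a constant times the integrable variable $e^{\mu_j}$. Thus $\sigma$ is holomorphic on the region and real analytic on $\mathbb R^{2J}$.

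Let $\mathsf O$ be the ownership matrix and $\odot$ the entrywise product. The first-order conditions read $C=\kappa(\delta,P)$, where

$$\kappa=p+(\mathsf O\odot\sigma_p)^{-1}\sigma.\tag{A1}$$

The matrix $\mathsf O\odot\sigma_p$ is block diagonal with negative definite blocks, so $\kappa$ is analytic on $\mathbb R^{2J}$.

In all three cases $\dot C=g(C)$, with $g(c)=c$ in case (a) and $g$ constant otherwise. Differentiating $C=\kappa(\delta,P)$ in $\omega$ shows that $\kappa_p$ and $f_\omega$ are nonsingular at equilibrium points. Wherever $\kappa_p$ is nonsingular, define

$$v=\kappa_p^{-1}g(\kappa),\quad \mathcal L=v\cdot\nabla_p,\quad b=\sigma_\delta v,\quad w=\det[\,b,\ \mathcal Lb,\ \dots,\ \mathcal L^{J-1}b\,].\tag{A2}$$

Differentiating $C=\kappa(\delta,P)$ in $z$ gives $\dot P_z=v(\delta,P_z)$. Since $\sigma_\delta$ is symmetric, $\partial_z^nb_z(u)=(\mathcal L^nb)(\delta,P_z(u))$ for all $n\ge0$. The vectors $b_z(u)$ therefore span $\mathbb R^J$ if $w(\delta,P_{z_0}(u))\ne0$ for some $z_0$.

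A power of $\det\kappa_p$ times $w$ extends to an analytic function on $\mathbb R^{2J}$. If $w$ is nonzero at one point, it is therefore nonzero on a dense open set. The map $u\mapsto(\delta,P_{z_0}(u))$ is a local diffeomorphism, so the preimage of that set is dense in $\mathcal U$. It suffices to find one point of $\mathbb R^{2J}$ with $w\ne0$. That point need not lie in the support of the data.

**Step 2: a small-share limit.** For a set $N$ of products with indicator vector $\mathbf 1_N$, let

$$\sigma_j^\varepsilon(\delta,p)=\mathbb E\left[\frac{e^{a_j}}{1+\sum_{k\notin N}e^{a_k}+\varepsilon\sum_{k\in N}e^{a_k}}\right],\qquad\varepsilon\ge0.$$

For $\varepsilon>0$ this is $\sigma(\delta+\mathbf 1_N\log\varepsilon,p)$ with the coordinates in $N$ divided by $\varepsilon$. Let $w^\varepsilon$ be obtained by applying formulas (A1) and (A2) to $\sigma^\varepsilon$. Multiplying $\sigma$ by a constant positive diagonal matrix leaves $\kappa$ and $v$ unchanged and multiplies $b$ by that matrix. Hence

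$$w^\varepsilon(\delta,p)=\varepsilon^{-|N|}\,w(\delta+\mathbf 1_N\log\varepsilon,\,p).$$

The bound in Step 1 holds uniformly in $\varepsilon$. By dominated convergence and Vitali's theorem, $\sigma^\varepsilon\to\sigma^0$ locally uniformly together with all derivatives. It therefore suffices to find a point at which $w^0$ is defined and nonzero.

**Step 3: cases (a) and (b).** Let $N$ contain all products, and put

$$M_j(p)=\mathbb E[e^{\mu_j-\alpha p}/\alpha],\qquad m_j=-M_j',\qquad k_j(p)=p+m_j(p)/m_j'(p).$$

Then $\sigma_j^0=e^{\delta_j}m_j(p_j)$. For every ownership structure, (A1) gives $\kappa_j=k_j(p_j)$. Moreover,

$$1/\overline\alpha\le p-k_j(p)\le1/\underline\alpha\qquad\text{for all real }p.\tag{A3}$$

Choose an open interval $I_j\subset(1/\underline\alpha,\infty)$ on which $k_j'\ne0$. On $I_j$ use the coordinate $t=\log k_j(p)$ in case (a) and $t=k_j(p)/\gamma_j$ in case (b). On functions of $p_j$, the operator $\mathcal L$ acts as $d/dt$. Row $j$ of the matrix defining $w^0$ is

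$$-e^{\delta_j}\big(\mathcal LM_j,\ \mathcal L^2M_j,\ \dots,\ \mathcal L^JM_j\big)(p_j).$$

Fix $\delta$. If each such row spans $\mathbb R^J$ as $p_j$ ranges over $I_j$, we can choose $p_1,\dots,p_J$ successively to make the rows independent, and we are done.

Otherwise some $M_j$ solves a nontrivial linear differential equation in $t$ with constant coefficients. Drop the index $j$. Then $M(p)=Q(t(p))$ on $I$, where $Q$ is an exponential polynomial, that is, a finite linear combination of terms $t^ne^{\lambda t}$ with $\lambda\in\mathbb C$. I show that this is impossible.

*Case (a).* By (A3), $k>0$ on $(1/\underline\alpha,\infty)$. The identity $M(p)=Q(\log k(p))$ extends to that interval by analyticity. For all large $t$ there is a $p>e^t$ with $k(p)=e^t$, so

$$0<Q(t)=M(p)\le M(0)\exp(-\underline\alpha e^t).$$

The Laplace transform of $Q$ on $[0,\infty)$ is then entire. It is also a rational function that vanishes at infinity, so it is zero. This contradicts $Q(t)>0$.

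*Case (b).* Absorb $\gamma_j$ into $Q$, so that $M=Q\circ k$ on $I$. The function $M$ is entire and nonconstant, with $|M(p)|\le M(0)e^{\overline\alpha|p|}$. The function $k$ is meromorphic, and the identity extends to the complex plane minus its poles.

Near a pole, $k$ would take every sufficiently large value while $M$ stayed bounded. Then $Q$ would be bounded and hence constant, which is false. So $k$ is entire.

By (A3), $Q(c)\to0$ as $c\to+\infty$. Thus $Q$ is not a polynomial, and as an exponential polynomial it has order one. Pólya (1926) proved that if $Q$ and $k$ are entire and $Q\circ k$ has finite order, then either $k$ is a polynomial or $Q$ has order zero. Hence $k$ is a polynomial.

By (A3), $k(p)-p$ is then constant, so $(\log m)''=0$. But $(\log m)''(p)$ is the variance of $\alpha$ under weights proportional to $e^{\mu_j-\alpha p}$. So $\alpha$ is degenerate, contrary to hypothesis.

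**Step 4: case (c).** Take $N=\{2,\dots,J\}$. Let $\Lambda$ be the logistic distribution function and $\tau=\delta_1-\alpha p_1$. Then

$$\sigma_1^0=\mathbb E[\Lambda(\tau+\mu_1)],\qquad\sigma_j^0=e^{\delta_j-\alpha p_j}\,\mathbb E\big[e^{\mu_j}\{1-\Lambda(\tau+\mu_1)\}\big]\quad(j\ge2).$$

Fix $\delta$ and $p_2,\dots,p_J$. Since product 1 is sold alone, $\mathsf O\odot\sigma_p^0$ is diagonal. Hence $\kappa_j=p_j-1/\alpha$ for $j\ge2$, while $\kappa_1=k(p_1)$ for an analytic function $k$. This function is nonconstant because $k(p_1)<p_1$ for all $p_1$.

On an interval where $k'\ne0$, we have $v=(1/k',0,\dots,0)^\top$ and

$$k'b_1=\mathbb E[\Lambda'(\tau+\mu_1)],\qquad k'b_j=-e^{\delta_j-\alpha p_j}\,\mathbb E[e^{\mu_j}\Lambda'(\tau+\mu_1)]\quad(j\ge2).$$

Here $w^0$ is the Wronskian of the components $b_1,\dots,b_J$ in the coordinate $k$. If it vanished on the interval, these analytic functions would be linearly dependent. There would then be a vector $\lambda\ne0$ such that $\zeta=\lambda_1+\sum_{j\ge2}\lambda_je^{\mu_j}$ satisfies

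$$\mathbb E[\zeta\,\Lambda'(\tau+\mu_1)]=0$$

on an interval of $\tau$, and hence for all real $\tau$ by analyticity. Taking Fourier transforms gives

$$\frac{\pi\xi}{\sinh\pi\xi}\,\mathbb E[\zeta e^{-i\xi\mu_1}]=0\qquad\text{for all real }\xi.$$

Thus $\mathbb E[\zeta\mid\mu_1]=0$, contrary to hypothesis. ∎

### A.3. Identification without proxies (Theorem 3)

By Assumption 2 and continuity in $z$, for almost every $x$ we have

$$\mathbb E[\varphi(Y_z(U))\mid X=x]=\int\varphi(y)\,q(y\mid x,z)\,dy$$

for all $z$ and all continuous $\varphi$ with compact support in $\mathcal Y$. For such $\varphi$ that are also $C^1$, differentiate in $z$. This is permitted because $\nabla\varphi\cdot V$ is bounded, and it gives $\int\varphi\,\partial_zq=\int(\nabla\varphi\cdot V)\,q$. Integrating by parts yields

$$\partial_zq+\operatorname{div}_y(qV)=0.$$

The same equation holds for the map $\check V$ of a competing structure. Subtract the two equations and divide by $q$:

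$$(V-\check V)(y)\cdot\nabla_y\log q(y\mid X,Z)=-\operatorname{div}(V-\check V)(y).$$

The right side is not random. Assumption 5(ii) therefore gives $V=\check V$ on a dense set, and hence everywhere.

The competing inverse demand $h$ is constant along the response paths of its own structure. Thus $Dh\,\check V=0$ on a set of probability one, which is dense because $q>0$. It follows that $Dh\,V=0$ on $\mathcal Y$, so $h(Y_z(u))$ does not depend on $z$. This is the conclusion of Lemma 1(i), and the proof of Theorem 1 now applies. ∎

**Assumption 5(ii) without covariates.** Consider an ad valorem tax, and let $\theta=(\delta,\log\omega)$ and $\iota=(0,\mathbf 1)\in\mathbb R^{2J}$. Suppose $Y_z=\Psi(\theta+z\iota)$ for a diffeomorphism $\Psi:\mathbb R^{2J}\to\mathcal Y$, and that $\theta$ has a positive analytic density $\rho$. Then

$$q(y\mid z)=\rho(\Psi^{-1}(y)-z\iota)\,|\det D\Psi^{-1}(y)|.$$

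Let $\partial_\iota$ be the derivative in the direction $\iota$, and define

$$\Delta[\psi]=\det[\,\partial_\iota\nabla\psi,\ \dots,\ \partial_\iota^{2J}\nabla\psi\,].$$

If $\nabla_y\log q(y\mid z)$ stays in an affine hyperplane as $z$ varies, then $\Delta[\log\rho]$ vanishes at $\Psi^{-1}(y)-z\iota$ for all $z\in\mathcal Z$. By analyticity, Assumption 5(ii) holds unless $\Delta[\log\rho]$ is identically zero.

Take a basis $\xi_1,\dots,\xi_{2J}$ of $\mathbb R^{2J}$ for which the numbers $\xi_n^\top\iota$ are distinct and positive, and set $\psi(\theta)=\sum_n\cos(\xi_n^\top\theta)$. Along a line in direction $\iota$, $\Delta[\psi]$ is a nonzero multiple of the Wronskian of sinusoids with distinct frequencies. It is therefore nonzero at some $\theta_0$.

Then $\Delta[\log\rho+t\psi](\theta_0)$ is a polynomial in $t$ of degree exactly $2J$. The density proportional to $\rho e^{t\psi}$ thus satisfies Assumption 5(ii) for all but at most $2J$ values of $t$.

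### A.4. A binary instrument (Theorem 4)

Write vectors in $\mathbb R^{2J}$ as $\eta=(\eta_\delta,\eta_\omega)$, and let $L=\{\eta:\eta_\delta=0\}$. Let $\mathcal A$ be the space of alternating bilinear forms on $\mathbb R^{2J}$ whose restriction to $L$ is zero. For a matrix $F$, write $F^*\Omega=\Omega(F\cdot,F\cdot)$.

Fix an integer $K>2J/(J-1)$. One can always take $K=5$, and one can take $K=3$ if $J\ge4$. Let $\mathcal B\subset\mathcal A^K$ be the closure of the set of $K$-tuples of forms that all restrict to zero on some $J$-dimensional subspace $L'\ne L$.

**Lemma A.1.** *The set $\mathcal B$ is nowhere dense in $\mathcal A^K$.*

*Proof.* For $1\le r\le J$, the subspaces $L'$ with $\dim(L\cap L')=J-r$ form a semialgebraic set of dimension $r(J-r)+rJ=r(2J-r)$.

Restriction to such an $L'$ maps $\mathcal A$ onto the alternating forms on $L'$ that are zero on $L\cap L'$. To see this, choose a basis of $\mathbb R^{2J}$ that contains bases of $L\cap L'$, $L$ and $L'$, and extend any such form by zero. Being zero on $L'$ therefore imposes

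$$\binom J2-\binom{J-r}2=\frac{r(2J-r-1)}2$$

independent linear conditions on each form.

The pairs consisting of such an $L'$ and a tuple that is zero on it thus form a semialgebraic set of dimension

$$K\dim\mathcal A+r(2J-r)-Kr(2J-r-1)/2.$$

This is less than $K\dim\mathcal A$, because $2J-r\ge J$ and $K>2J/(J-1)$. Projections, finite unions and closures do not increase the dimension of semialgebraic sets (Bochnak, Coste, and Roy, 1998, Section 2.8). So the closed set $\mathcal B$ has empty interior. ∎

**Step 1: a sufficient condition.** Let $\Pi(u)=(\delta,\pi(u))$, so that $Y_1=Y_0\circ\Pi$. Define

$$\Omega_u(\eta,\eta')=(DS_0\,\eta)^\top DP_0\,\eta'-(DS_0\,\eta')^\top DP_0\,\eta.$$

By symmetry of $\sigma_p$, this equals $(\sigma_\delta\eta_\delta)^\top\eta'_\omega-(\sigma_\delta\eta'_\delta)^\top\eta_\omega$, so $\Omega_u\in\mathcal A$. Since $D\Pi$ maps $L$ into $L$, the tuple

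$$\boldsymbol\Omega(u)=\big(\,(D\Pi^n(u))^*\,\Omega_{\Pi^n(u)}\,\big)_{n=0}^{K-1}$$

lies in $\mathcal A^K$. Here $\Pi^n$ denotes the $n$th iterate of $\Pi$.

Take $h\in\Theta$ and set $H=h\circ Y_0$. The map $Y_0$ is a local diffeomorphism, so $\ker DH(u)$ has dimension $J$. Vectors in this kernel satisfy $DS_0\,\eta=G_hDP_0\,\eta$. Since $G_h$ is symmetric, $\Omega_u$ is zero on the kernel.

By Lemma 1(i), $H\circ\Pi=H$. Hence $D\Pi^n(u)$ maps $\ker DH(u)$ into $\ker DH(\Pi^n(u))$, and every form in $\boldsymbol\Omega(u)$ is zero on $\ker DH(u)$. If $\boldsymbol\Omega(u)\notin\mathcal B$, this kernel must be $L$, which means $H_\omega(u)=0$. If that holds for a dense set of $u$, the last paragraph of the proof of Theorem 1 gives identification.

**Step 2: the condition is generic.** Fix an open ball in $\mathcal U$. Consider the set of maps $\pi$ for which $\boldsymbol\Omega(u)\notin\mathcal B$ at some $u$ in the ball. This set is open, because $\mathcal B$ is closed and $\boldsymbol\Omega(u)$ is continuous in $\pi$. It suffices to show that it is dense, since intersecting over a countable base of balls then proves the theorem.

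Fix $\pi$ and a point $u_0$ in the ball, and let $u_n=\Pi^n(u_0)$. All perturbations below are compactly supported and arbitrarily small.

First make $u_0,\dots,u_{K-1}$ distinct. If $u_0,\dots,u_n$ are already distinct, perturbing $\pi$ near $u_n$ alone moves $u_{n+1}$ away from all of them. Next, keeping the values of $\pi$ at these points fixed, make $\pi_\omega$ nonsingular at each. The matrices $F_n=D\Pi^n(u_0)$ then belong to the group

$$\mathcal F=\left\{\begin{pmatrix}I&0\\A_1&A_2\end{pmatrix}:\det A_2\ne0\right\}.$$

For $F\in\mathcal F$, the form $F^*\Omega_u$ has matrix

$$\begin{pmatrix}\sigma_\delta^\top A_1-A_1^\top\sigma_\delta&\ \sigma_\delta^\top A_2\\-A_2^\top\sigma_\delta&0\end{pmatrix}.$$

Because $\sigma_\delta$ is nonsingular, this expression is a linear map of $(A_1,A_2)$ onto $\mathcal A$. Thus $F\mapsto F^*\Omega_u$ is an open map on $\mathcal F$. By Lemma A.1 there are matrices $F_n'\in\mathcal F$, arbitrarily close to $F_n$, such that $\big((F_n')^*\Omega_{u_n}\big)_{n=0}^{K-1}\notin\mathcal B$.

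Elements of $\mathcal F$ preserve $L$, so applying one of them to every form in a tuple preserves $\mathcal B$. Since $F_0=I$, we may replace each $F_n'$ by $F_n'(F_0')^{-1}$ and assume that $F_0'=I$.

Finally, perturb $\pi$ near each of $u_0,\dots,u_{K-2}$, keeping its values there fixed, so that $D\Pi(u_n)=F'_{n+1}(F'_n)^{-1}$. Then $D\Pi^n(u_0)=F_n'$ for every $n\le K-1$, and so $\boldsymbol\Omega(u_0)\notin\mathcal B$. ∎

### A.5. Failures of identification (Proposition 1)

Let $\nu\ne0$. Let $\phi$ be a smooth real function on $\mathcal O$ with bounded gradient, such that $\phi(\delta,P_z(u))$ does not depend on $z$. Define $h$ by

$$h(\sigma(\delta,p),p)=\delta+\varepsilon\nu\,\phi(\delta,p).$$

Since $\mathcal O$ is convex, the second term is a contraction in $\delta$ for small $\varepsilon>0$. The right side is then injective in $\delta$ with nonsingular Jacobian, so $h$ is a candidate. Also $h(Y)$ is a function of $U$, so $h(Y)\perp Z\mid X$. Differentiating along a level set of $h$ gives

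$$G_h=\sigma_p-\frac{\varepsilon}{1+\varepsilon\phi_\delta\nu}\,(\sigma_\delta\nu)\,\phi_p.$$

This differs from $\sigma_p$ wherever the row vector $\phi_p$ is nonzero.

For (a), choose $\nu\ne0$ with $\nu^\top\Gamma=0$, which is possible because $d<J$. Take $\phi=\nu^\top\kappa$. Then $\phi(\delta,P_z(u))=\nu^\top\omega$ does not depend on $z$, and $\phi_p=\nu^\top\kappa_p\ne0$.

For (b), take $\phi=\nu^\top\nabla_\delta\mathrm{CS}$. Then $\phi_p=-(\sigma_\delta\nu)^\top\ne0$, and $\partial_z[\phi(\delta,P_z(u))]=-\nu^\top b_z(u)=0$. The difference $G_h-\sigma_p$ is a nonzero multiple of $(\sigma_\delta\nu)(\sigma_\delta\nu)^\top$, so $h$ is symmetric. ∎
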